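# Compressibility of hidden layers of Fourier neural operators on Korobov spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation theory; Fourier neural operator; Korobov space; Kolmogorov width; Gevrey class

**Abstract.** The unit ball of a Korobov space with coordinate weights of order $j^{-\beta}$ is captured by $n$ Fourier modes at an algebraic rate independent of the dimension. We ask whether this property survives a nonlinear layer of a Fourier neural operator. For ReLU it does not: the best dimension-independent rate, over all $n$-dimensional spaces, has exact order $(\log n)^{-(2\beta+3)/4}$. For $\beta>1$, a continuous activation retains an algebraic rate on every ball if and only if it is of Gevrey order $(\beta+1)/2$. It retains the full exponent of the input if and only if it lies in the small Gevrey class of that order. For $\beta<1$, the only Lipschitz activations that retain an algebraic rate are affine.

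## 1. Introduction

Neural networks whose inputs are functions have become a common tool in scientific computing. A prominent example is the Fourier neural operator (FNO) of Li et al. (2020), whose approximation theory was developed by Kovachki, Lanthaler, and Mishra (2021). Each layer has the form
$$v\mapsto\varphi(Tv+c),$$
where $T$ is a Fourier multiplier and the activation $\varphi$ acts pointwise. The hidden states are thus functions, and one would like to know how many coefficients are needed to represent them.

Liu, Liu, Zhou, and Zhou (2025) combined an FNO with a convolutional network and obtained dimension-independent rates for approximating functionals on weighted Korobov spaces. In the polynomial case, their analysis rests on the fact that $n$ Fourier modes approximate the input ball with error $O(n^{-r})$, uniformly in the dimension $d$ (Novak, Sloan, & Woźniakowski, 2004). Their FNO has a bias so large that every ReLU acts as the identity. It is natural to ask what remains of this compressibility when the activation acts nonlinearly.

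The closest earlier results concern regularity. ReLU is bounded on the Sobolev space $H^s$ for $0<s<3/2$ (Bourdaud & Meyer, 1991; Oswald, 1992), and Savaré (1996) studied the endpoint. Lanthaler, Stuart, and Trautner (2024) related the Sobolev regularity of hidden states to the discretization error of FNOs in a fixed dimension. For smooth activations, Keller, Kuo, Nuyens, and Sloan (2025) bounded the mixed derivatives of deep networks. Dilen, Keller, Kuo, and Nuyens (2026) extended these bounds to FNOs built on lattices and hyperbolic crosses. Gevrey regularity also serves as a sufficient condition in high-dimensional integration (Chernov & Lê, 2024). To our knowledge, neither the dimension-independent rate after a ReLU layer nor a necessary and sufficient condition on the activation was known.

In this paper, we determine both. The main tools are a dimension-free second-order inequality for ReLU, a Gaussian kernel estimate for $e^{if}$, and a lower bound obtained by relabelling variables. Section 2 gives the definitions and states the first two tools. Section 3 presents the main results, and Section 4 proves them.

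## 2. Definitions

### 2.1. Korobov space

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\|\cdot\|$ be the norm of the complex space $L_2(\mathbb T^d)$. The Korobov space $H_d$ has the norm
$$\|f\|_H^2=\sum_{h\in\mathbb Z^d}\omega(h)|\hat f(h)|^2,\qquad \omega(h)=\prod_{j=1}^d\omega_j(h_j),$$
where $\omega_j(0)=1$ and $\omega_j(h)=\omega_j(-h)\ge1$. We assume throughout that, for some $\alpha>1$ and $\beta,c_0,C_0>0$,
$$\omega_j(h)\ge c_0\,j^\beta|h|^\alpha,\qquad \omega_j(1)\le C_0\,j^\beta\qquad(j\in\mathbb N,\ h\in\mathbb Z). \tag{1}$$
Put
$$r^*=\frac{\min(\alpha,\beta)}2,\qquad G=\frac{\beta+1}2 .$$
Let $B_d(R)$ be the set of real-valued $f$ with $\|f\|_H\le R$. For $\Lambda\subset\mathbb Z^d$, let $\Pi_\Lambda$ be the Fourier projection onto the frequencies in $\Lambda$. Constants, including those implied by $\lesssim$ and $\asymp$, never depend on $d$ or $n$.

For $0<r<r^*$, the sum $\sum_h\omega(h)^{-1/(2r)}$ is bounded in $d$. Keeping the $n$ frequencies of smallest weight therefore approximates the unit ball with error $O(n^{-r})$.

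**Remark 1.** Condition (1) covers the polynomial case $\omega_j(h)=|h|^\alpha/a_j$, $h\neq0$, of Liu et al. (2025) when $a_j\asymp j^{-\beta}$. Their exponent of strong tractability is then $p^*=1/r^*$. It also covers their exponential case $\omega_j(h)=\omega^{|h|^{b_j}/a_j}$ when $\omega^{1/a_j}\asymp j^\beta$, and there $\alpha$ can be taken arbitrarily large. ■

### 2.2. Fourier neural operator

An activation is a continuous function $\varphi:\mathbb R\to\mathbb R$, applied separately to real and imaginary parts. We write $\sigma(x)=\max(0,x)$ for ReLU.

**Definition 1** (*Hidden states*). Following Liu et al. (2025), the hidden states of an FNO with input $v_0=f$ are
$$v_l=\varphi(T_lv_{l-1}+c_l),\qquad \widehat{T_lv}(h)=(w_l+P_l(h))\,\hat v(h),$$
where $w_l,c_l\in\mathbb C$ and $P_l:\mathbb Z^d\to\mathbb C$ has finite support. We set $A_l=\sup_h|w_l+P_l(h)|$.

If $\|f\|_H\le1$ and $A_1+|c_1|\le R$, then the real and imaginary parts of $v_1$ lie in $\varphi(B_d(R))$. Every element of this set occurs as a real part, by taking $w_1=R$, $P_1=0$ and $c_1=0$. The compressibility of the first layer is therefore measured by the following Kolmogorov width.

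**Definition 2** (*Dimension-independent width*). With $V$ ranging over the subspaces of $L_2(\mathbb T^d)$, let
$$\mathcal W_n(\varphi,R)=\sup_{d\in\mathbb N}\ \inf_{\dim V\le n}\ \sup_{f\in B_d(R)}\operatorname{dist}(\varphi(f),V).$$

Our upper bound for ReLU comes from the next lemma. Its proof starts from a nonlocal form of the inequality of Kato (1972). For the resulting decay of high frequencies, compare Savaré (1996) and the theorem of Peres (2004) on the noise stability of threshold functions.

**Lemma 1.** *Let $Y$ be a symmetric random element of $\mathbb T^d$ such that $m(h):=1-\mathbb Ee^{2\pi ih\cdot Y}\le1$ for all $h$. Set $Df=f-\mathbb Ef(\cdot+Y)$ and $\mathcal E(f)=\langle Df,f\rangle$. Then every $f\in L_2(\mathbb T^d)$ satisfies*
$$\mathcal E(\sigma(f))\le\mathcal E(f),\qquad \|D\sigma(f)\|^2\le8\,\mathcal E(f)^{1/2}\|Df\|.$$

### 2.3. Gevrey activation functions

**Definition 3.** Let $s>1$. A smooth function $\varphi$ belongs to the Gevrey class $\mathcal G^s$ if, on each compact interval $I$,
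$$\sup_{m\ge0}\ \sup_{x\in I}\frac{|\varphi^{(m)}(x)|}{A^m(m!)^s}<\infty$$
for some $A>0$. It belongs to the small Gevrey class $\mathcal G_0^s$ if this holds for every $A>0$.

We use the following standard facts (see Rodino, 1993). Both classes are algebras that contain cutoff functions. By Plancherel's and Stirling's formulas, a compactly supported continuous $\psi$ belongs to $\mathcal G^s$ if and only if
$$\int_{\mathbb R}|\hat\psi(\xi)|^2e^{a|\xi|^{1/s}}d\xi<\infty \tag{2}$$
for some $a>0$. It belongs to $\mathcal G^s_0$ if and only if (2) holds for every $a>0$. Here $\hat\psi(\xi)=\int\psi(x)e^{-i\xi x}dx$.

Fourier inversion reduces smooth activations to exponentials. These are handled by the following proposition, proved in the Appendix.

**Proposition 1.** *Let $\beta>1$ and $1/2<r<r^*$. There is a constant $C$ such that, for all $d,n\in\mathbb N$ and $J\ge1$, some set $\Lambda$ of $n$ frequencies satisfies*
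$$\|(I-\Pi_\Lambda)e^{if}\|\le e^{CJ}n^{-r},\qquad \|(I-\Pi_\Lambda)e^{if}\|_\infty\le e^{CJ}n^{1/2-r}$$
*for all $f\in B_d(J^G)$.*

## 3. Main results

The first theorem shows that a single ReLU layer turns the algebraic rate into a logarithmic one.

**Theorem 1 (ReLU).** *Let $\beta>0$, and let $n$ be sufficiently large.*

*(i) We have*
$$\mathcal W_n(\sigma,R)\asymp R\,(\log n)^{-G-1/4}=R\,(\log n)^{-(2\beta+3)/4}.$$
*The lower bound is attained in a dimension $d=O(\log n)$.*

*(ii) For each $d$ there is a set $\Lambda$ of at most $n$ frequencies such that, for every ReLU FNO, every $l\ge1$ and every input with $\|f\|_H\le1$,*
$$\|v_l-\Pi_\Lambda v_l\|\le C\,A_1\cdots A_l\,(\log n)^{-G-2^{-l-1}}. \tag{3}$$
*If $\alpha\ge3$, then for every $\epsilon>0$ also*
$$\|v_l-\Pi_\Lambda v_l\|\le C_\epsilon^{\,l}\,A_1\cdots A_l\,(\log n)^{-G-1/4+\epsilon}. \tag{4}$$

Thus accuracy $\epsilon$ costs polynomially many modes at the input and $\exp(\Theta(\epsilon^{-4/(2\beta+3)}))$ modes after one layer. The exponent does not depend on $\alpha$, and is the same for the analytic spaces covered by Remark 1. When $\alpha\ge3$, further layers cause no additional loss in the exponent, up to an arbitrarily small amount.

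We next identify the activations that avoid this loss.

**Theorem 2 (Summable Case).** *Let $\beta>1$, and let $\varphi$ be continuous.*

*(i) The following are equivalent:*

- *for each $R>0$ there is $r>0$ with $\mathcal W_n(\varphi,R)=O(n^{-r})$;*
- *$\varphi\in\mathcal G^G$.*

*(ii) The following are equivalent:*

- *$\mathcal W_n(\varphi,R)=O(n^{-r})$ for all $R>0$ and all $r<r^*$;*
- *there is one $r>0$ with $\mathcal W_n(\varphi,R)=O(n^{-r})$ for all $R>0$;*
- *$\varphi\in\mathcal G_0^G$.*

*The implied constants may depend on $\varphi$, $R$ and $r$. The upper bounds are attained by Fourier projections.*

**Theorem 3 (Non-summable Case).** *Let $0<\beta<1$, and let $\varphi$ be Lipschitz on $\mathbb R$. Then $\mathcal W_n(\varphi,R)=O(n^{-r})$ for some $R,r>0$ if and only if $\varphi$ is affine.*

The activations tanh, sigmoid, softplus and GELU are real analytic and Lipschitz. They therefore keep the full exponent $r^*$ when $\beta>1$, and have no algebraic rate when $\beta<1$.

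Infinite differentiability is not enough for $\beta>1$. The function equal to $e^{-1/x}$ for $x>0$ and to $0$ otherwise lies in $\mathcal G^2\setminus\mathcal G_0^2$. It keeps the full exponent for $\beta>3$ and has no algebraic rate for $1<\beta<3$. At $\beta=3$, its best exponent is positive but tends to zero as $R\to\infty$.

**Remark 2.** Theorems 2 and 3 concern the first layer and leave $\beta=1$ open. We do not claim that (3) is sharp for $l\ge2$. The lower bounds concern the representation of a whole hidden state in a linear space. They do not preclude estimating a few of its Fourier coefficients by sampling. ■

## 4. Proof of main results

### 4.1. Lower bounds by relabelling

Averaging over translations is a classical way to bound widths from below (Ismagilov, 1968). We combine it with a random choice of the active variables.

**Lemma 2.** *Let $u\in L_2(\mathbb T^p\times\mathbb T^k)$ with $p\ge0$, and let $N\in\mathbb N$. Let $\mathcal K\subset L_2(\mathbb T^{p+Nk})$ be translation invariant. Suppose $\mathcal K$ contains every function obtained by placing the last $k$ variables of $u$ in $k$ of the last $Nk$ positions. Let $Q_q$ project onto the frequencies having at least $q$ nonzero entries among their last $k$. If $\dim V\le N^q/2$, then*
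$$\sup_{v\in\mathcal K}\operatorname{dist}(v,V)^2\ge\tfrac12\|Q_qu\|^2.$$

**Proof.** Let $\pi(h)\in[0,1]$ be the squared norm of the projection of $e^{2\pi ih\cdot x}$ onto $V$. Then $\sum_h\pi(h)=\dim V$. The mean squared distance from the translates of $v$ to $V$ equals $\sum_h|\hat v(h)|^2(1-\pi(h))$.

Choose the $k$ positions uniformly at random. They include $j$ prescribed positions with probability at most $N^{-j}$. A frequency retained by $Q_q$ is therefore sent to any prescribed frequency with probability at most $N^{-q}$. Hence the expected value of $\pi$ at its image is at most $1/2$. Summing against $|\hat u|^2$ gives the claim. ■

Our test functions are built from
$$S(y)=\sum_{j=1}^k\cos2\pi y_j .$$
By (1), placing these variables among the first $Nk$ positions gives $\|S\|_H\le C_Nk^G$.

Write $Q=Q_{k/2}$. The squared moduli of the Fourier coefficients of $e^{i\xi S}$ form a product probability distribution. Each entry is nonzero with probability $1-J_0(\xi)^2$, where $J_0$ is the Bessel function. Since $|J_0(\xi)|\le\sqrt{2/(\pi|\xi|)}$, this probability is at least $3/4$ for $|\xi|\ge3$. Hoeffding's inequality yields
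$$\|(I-Q)e^{i\xi S}\|^2\le e^{-k/8}\qquad(|\xi|\ge3). \tag{5}$$

### 4.2. Proof of Lemma 1

**Proof.** The operator $D$ commutes with complex conjugation. By Cauchy–Schwarz, it suffices to treat real $f$. Put $\Delta_Yf=f(\cdot+Y)-f$, and let $Y'$ be an independent copy of $Y$. Parseval's identity gives
$$\mathbb E\|\Delta_Yf\|^2=2\mathcal E(f),\qquad \mathbb E\|\Delta_Y\Delta_{Y'}f\|^2=4\|Df\|^2.$$
The first assertion follows because $\sigma$ is 1-Lipschitz.

Let $W(x)=\mathbb E|\Delta_Yf(x)|$. We have $|\Delta_{Y'}W|\le\mathbb E_Y|\Delta_Y\Delta_{Y'}f|$, so Jensen's inequality gives
$$\|W\|^2\le2\mathcal E(f),\qquad \mathcal E(W)\le2\|Df\|^2. \tag{6}$$
Define $\kappa=\mathbf 1_{\{f>0\}}Df-D\sigma(f)$. Then
$$\kappa(x)=\mathbb E\big[\sigma(f(x+Y))-\mathbf 1_{\{f(x)>0\}}f(x+Y)\big].$$
The expression in brackets vanishes unless exactly one of $f(x)$ and $f(x+Y)$ is positive. In that case it equals $|f(x+Y)|$, which is at most $|\Delta_Yf(x)|$. Thus $0\le\kappa\le W$.

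Using Cauchy–Schwarz for the form $\mathcal E$, and then (6), we get
$$\|\kappa\|^2\le\langle\kappa,W\rangle\le\|Df\|\,\|W\|+\mathcal E(\sigma(f))^{1/2}\mathcal E(W)^{1/2}\le2\sqrt2\,\mathcal E(f)^{1/2}\|Df\|.$$
Finally, $\|D\sigma(f)\|\le\|Df\|+\|\kappa\|$, and $\|Df\|\le\mathcal E(f)^{1/2}$ because $0\le m\le1$. The lemma follows from $(1+2^{3/4})^2<8$. ■

### 4.3. Proof of Theorem 1

**Proof.** *The frequency set.* For $k\in\mathbb N$, put
$$\mu_j=\min\{(j/k)^\beta,(j/k)^{\beta/2}\},\qquad \lambda(h)=\sum_j\mu_j|h_j|^{1/2},\qquad \Lambda=\{h:\lambda(h)\le k\}.$$
The sum $\sum_{h\in\mathbb Z}e^{-\mu_j|h|^{1/2}}$ is at most $C(k/j)^{2\beta}$ for $j\le k$. For $j>k$ it is at most $1+Ce^{-(j/k)^{\beta/2}}$. Since $k^k/k!\le e^k$,
$$|\Lambda|\le e^k\sum_he^{-\lambda(h)}\le e^{C_1k}.$$
We take $k=\lfloor\log n/C_1\rfloor$, so that $|\Lambda|\le n$.

Let $h$ have support $U$ of size $\nu\ge1$. For each $j\in U$, condition (1) gives $\omega(h)/\omega_j(h_j)\ge c_0^{\nu-1}((\nu-1)!)^\beta\gtrsim\nu^2$. Suppose that $1\le s\le2$ and that numbers $x_j\ge0$ satisfy $x_j^s\le(j/k)^\beta|h_j|^\alpha$. Then
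$$\Big(\sum_{j\in U}x_j\Big)^s\le\nu\sum_{j\in U}x_j^s\lesssim k^{-\beta}\omega(h). \tag{7}$$
In particular, both $\lambda(h)$ and $\lambda(h)^2$ are $\lesssim k^{-\beta}\omega(h)$.

*Proof of (3).* Take $Y$ with independent symmetric $\frac12$-stable coordinates, reduced modulo one and scaled so that $m(h)=1-e^{-\lambda(h)/k}$. Since $m\le\lambda/k$, there is a constant $C_2$ such that $\|f\|_H\le1$ implies
$$\mathcal E(f)^{1/2}\le E:=C_2k^{-G},\qquad \|Df\|\le Ek^{-1/2}.$$
The operator $D$ annihilates constants and commutes with $T_l$. We may assume that all $A_l$ are positive, since otherwise the hidden state in question is constant. By Lemma 1, $\mathcal E(v_l)^{1/2}\le A_1\cdots A_lE$, and the numbers $z_l=\|Dv_l\|/(A_1\cdots A_l)$ satisfy $z_l^2\le8Ez_{l-1}$. By induction,
$$z_l\le8Ek^{-2^{-l-1}}.$$
Outside $\Lambda$ we have $m\ge1-e^{-1}$, which proves (3). The case $l=1$ gives the upper bound in (i).

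*Proof of (4).* Let $\alpha\ge3$. We may assume $\epsilon<1/4$. Put
$$s=\tfrac32-2\epsilon,\qquad \vartheta(h)=\sum_j(j/k)^{\beta/s}h_j^2,\qquad |v|_*^2=\sum_h\vartheta(h)^s|\hat v(h)|^2.$$
By (7), $|f|_*\lesssim k^{-\beta/2}$. Applying Lemma 3 of the Appendix to real and imaginary parts gives $|v_l|_*\le C_\epsilon A_l|v_{l-1}|_*$. Outside $\Lambda$ we have $\vartheta\ge\lambda>k$, so $\|v_l-\Pi_\Lambda v_l\|\le k^{-s/2}|v_l|_*$. Since $(\beta+s)/2=G+1/4-\epsilon$, this proves (4).

*The lower bound.* Fix a Schwartz function $\eta\ne0$ whose Fourier transform is even, nonnegative and supported in $3\le|\xi|\le4$. Write $\eta=\zeta''$ with $\hat\zeta=-\hat\eta/\xi^2$. Then $\int\sigma\eta=\zeta(0)\ne0$.

Let $\rho_k$ be the probability density of $S$. Since $|J_0|^3$ is integrable, the local central limit theorem (Feller, 1971, Section XV.5) shows that the density of $S/\sqrt k$ converges uniformly to a Gaussian density. Thus $\sqrt k\rho_k\to\pi^{-1/2}$ pointwise and boundedly. For large $k$, dominated convergence gives
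$$|\langle\sigma(S),\eta(S)\rangle|\gtrsim k^{-1/2},\qquad \|\eta(S)\|\lesssim k^{-1/4}.$$
Fourier inversion and (5) give $\|(I-Q)\eta(S)\|\lesssim e^{-k/16}$. Also $\|\sigma(S)\|\le\sqrt k$. Therefore
$$\|Q\sigma(S)\|\,\|\eta(S)\|\ge ck^{-1/2}-C\sqrt k\,e^{-k/16},$$
and hence $\|Q\sigma(S)\|\gtrsim k^{-1/4}$.

Now take $k=\lceil\log_2(2n)\rceil$ and $\delta=cRk^{-G}$ with $c$ small. Lemma 2, with $p=0$, $N=4$, $q=k/2$ and $u=\sigma(\delta S)$, gives
$$\mathcal W_n(\sigma,R)\gtrsim\delta k^{-1/4}\asymp R(\log n)^{-G-1/4}.$$
The dimension used is $4k$. ■

### 4.4. Proof of Theorem 2

**Proof.** *Sufficiency.* Since $\beta>1$, the sum $\sum_h1/\omega(h)$ is bounded in $d$. Hence $\|f\|_\infty\lesssim R$ on $B_d(R)$. After multiplication by a cutoff in $\mathcal G_0^G$, we may replace $\varphi$ by a compactly supported $\psi$ of the same class.

Fix $r\in(1/2,r^*)$ and $\epsilon>0$. For large $n$, let $J=\epsilon\log n$ and take $\Lambda$ from Proposition 1. Approximate $\psi(f)$ by
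$$\frac1{2\pi}\int_{|\xi|\le J^G/R}\hat\psi(\xi)\,\Pi_\Lambda e^{i\xi f}\,d\xi.$$
If (2) holds with $s=G$, then Cauchy–Schwarz gives $\int_{|\xi|>X}|\hat\psi|\lesssim e^{-aX^{1/G}/4}$. The $L_2$ error is therefore at most a constant times
$$n^{-r+C\epsilon}+n^{-a\epsilon/(4R^{1/G})}. \tag{8}$$
For $\varphi\in\mathcal G^G$, a small $\epsilon$ gives an algebraic rate. For $\varphi\in\mathcal G_0^G$, we can then take $a$ arbitrarily large, and we obtain every exponent below $r^*$.

The same argument bounds the uniform error by (8) with $r-1/2$ in place of $r$. Thus there is $r_0>0$, independent of $R$, with the following property. For each $\chi\in\mathcal G_0^G$, the set $\chi(B_d(R))$ is approximated uniformly, with error $O(n^{-r_0})$, from a space of dimension $n$.

*Necessity.* Fix a cutoff $\chi\in\mathcal G^G_0$ and put $\psi=\chi\varphi$. Let $R$ be any number with $\operatorname{supp}\chi\subset[-R/4,R/4]$, and suppose that $\mathcal W_n(\varphi,R)=O(n^{-r})$.

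Multiply an $L_2$ approximant of $\varphi(f)$ by the uniform approximant of $\chi(f)$. These products lie in a space of dimension at most $n^2$, and they approximate $\psi(f)$ with error $O(n^{-r}+n^{-r_0})$. Hence
$$\mathcal W_n(\psi,R)=O(n^{-r'}),\qquad r'=\tfrac12\min(r,r_0). \tag{9}$$

Let $\delta=cRk^{-G}$. Since $G>1$, we can choose $c$, independently of $R$ and $k$, so that $\|\delta S\|_\infty\le R/4$ and $\|\delta S\|_H\le R/2$ for all placements among $4k$ positions. Then $\psi(t+\delta S)=0$ for $|t|>R/2$, while $\|t+\delta S\|_H\le R$ for $|t|\le R/2$. Plancherel's theorem in $t$ and Lemma 2 give
$$\frac1{2\pi}\int|\hat\psi(\xi)|^2\|Qe^{i\xi\delta S}\|^2d\xi=\int\|Q\psi(t+\delta S)\|^2dt\le2R\,\mathcal W_{2^{k-1}}(\psi,R)^2.$$
By (5) and (9),
$$\int_{|\xi|\ge3k^G/(cR)}|\hat\psi(\xi)|^2d\xi=O(4^{-r'k}).$$
Summing over the intervals between consecutive values of $3k^G/(cR)$, we obtain (2) with
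$$s=G,\qquad a=r'(cR/3)^{1/G}\log2.$$
Thus $\psi\in\mathcal G^G$. If $r$ does not depend on $R$, then letting $R\to\infty$ shows that $\psi\in\mathcal G_0^G$. The cutoff can be chosen equal to one on any compact interval, so the same conclusions hold for $\varphi$. ■

### 4.5. Proof of Theorem 3

**Proof.** Affine functions have an algebraic rate by Section 2.1. Conversely, suppose that $\mathcal W_n(\varphi,R)=O(n^{-r})$. We use the fact that the unit ball now contains functions with high peaks.

Let $b_j=1/\omega_j(1)\le1$, and put
$$P(x)=\prod_{j=1}^k\frac{1+2b_j\cos2\pi x_j}{\sqrt{1+2b_j}}.$$
Then $\|P\|_H=1$ and $|P|\le2^k$. Note that $(1+\sqrt3\,b)^2\ge(1+2b)(1+b)$ for $b\ge0$. On the cube $\Omega=[-\frac1{12},\frac1{12}]^k$, which has measure $6^{-k}$, it follows that
$$P\ge\prod_{j\le k}(1+b_j)^{1/2}\ge\exp(ck^{1-\beta}). \tag{10}$$

Fix $A>0$ and an integer $N\ge2$. For $|t|\le k^3$, define
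$$g(z)=\int_{\mathbb T^k}\varphi\big(z(t+AS(y))\big)\,e^{-2\pi i(y_1+\dots+y_k)}\,dy.$$
For large $k$ and $0\le\rho\le k^{-4}$, the function $\rho P(x)(t+AS(y))$ has Korobov norm at most $R$ for every placement of $y$ among the positions $k+1,\dots,k+Nk$. Lemma 2 with $p=q=k$ gives
$$\int_{\mathbb T^k}|g(\rho P(x))|^2dx\lesssim N^{-2rk}.$$
Integrate this over $\rho\in[0,k^{-4}]$. By (10), $k^{-4}P\ge1$ on $\Omega$ for large $k$. The substitution $z=\rho P(x)$ then yields
$$\int_0^1|g(z)|^2dz\lesssim12^kN^{-2rk}.$$
We have $g(0)=0$, and $g$ has a Lipschitz constant $\ell\lesssim k^3$. Hence the last integral is at least $|g(1)|^3/(3\ell)$.

Write $\Phi_k(t)$ for $g(1)$, now defined for all real $t$. Since $N$ was arbitrary, every $\epsilon>0$ satisfies
$$\sup_{|t|\le k^3}|\Phi_k(t)|\le\epsilon^k\qquad\text{for all large }k. \tag{11}$$
Moreover, $|\Phi_k|\le A\operatorname{Lip}(\varphi)$ on $\mathbb R$, because deleting $\cos2\pi y_1$ from $S$ makes the defining integral vanish. As tempered distributions,
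$$\hat\Phi_k(\xi)=\big(iJ_1(A\xi)\big)^k\hat\varphi(\xi),$$
where $J_1$ is the Bessel function of order one.

Let $\xi_0\ne0$, and choose $A$ with $J_1(A\xi_0)\ne0$. Choose $\hat\eta\in\mathcal G^2$ with $\hat\eta(\xi_0)\ne0$, supported in a compact interval on which $J_1(A\xi)$ has no zero. Define $\eta_k$ by
$$\hat\eta_k(\xi)=\hat\eta(\xi)\,(iJ_1(A\xi))^{-k}.$$
Cauchy's estimates and the Leibniz rule bound the $m$th derivative of $\hat\eta_k$ by $C^{k+m}(m!)^2$. Integration by parts then gives $|\eta_k(t)|\le C^ke^{-c\sqrt{|t|}}$.

For fixed $t$, we split the convolution at distance $k^3/2$ and use (11):
$$|(\varphi*\eta)(t)|=|(\Phi_k*\eta_k)(t)|\lesssim C^k\epsilon^k+C^ke^{-c'k^{3/2}}.$$
Taking $\epsilon<1/C$ and letting $k\to\infty$ shows that $\varphi*\eta=0$. Hence $\xi_0\notin\operatorname{supp}\hat\varphi$. It follows that $\hat\varphi$ is supported at the origin, so $\varphi$ is a polynomial. Being Lipschitz, it is affine. ■

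## Appendix

### A.1. ReLU on Sobolev spaces

We use the theorem of Bourdaud and Meyer (1991) and Oswald (1992): for $1<s<3/2$, every real $g\in H^s(\mathbb R)$ satisfies $\|\sigma(g)\|_{H^s}\le C_s\|g\|_{H^s}$. The classical device of averaging over Gaussian directions makes this estimate dimension-free.

**Lemma 3.** *Let $1<s<3/2$, and let $\vartheta(h)=\sum_j\gamma_jh_j^2$ with $\gamma_j>0$. Every real $f\in L_2(\mathbb T^d)$ satisfies*
$$\sum_h\vartheta(h)^s|\widehat{\sigma(f)}(h)|^2\le C_s\sum_h\vartheta(h)^s|\hat f(h)|^2,$$
*where $C_s$ depends only on $s$.*

**Proof.** A nonnegative partition of unity transfers the cited theorem to $\mathbb T$. The estimate also holds there for the homogeneous seminorm. Indeed, it is trivial if $g$ has no zero, and otherwise $|\hat g(0)|$ is bounded by a multiple of that seminorm.

Assume that the right-hand side of the lemma is finite. For $v\in\mathbb Z^d$, apply the estimate to $t\mapsto f(x+tv)$ and integrate over $x$. This gives
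$$\sum_h|h\cdot v|^{2s}|\widehat{\sigma(f)}(h)|^2\le C_s\sum_h|h\cdot v|^{2s}|\hat f(h)|^2.$$
Homogeneity extends the inequality to rational $v$. Fatou's lemma and dominated convergence extend it to all $v\in\mathbb R^d$. Now average over independent centred Gaussians $v_j$ with variances $\gamma_j$, for which $\mathbb E|h\cdot v|^{2s}=c_s\vartheta(h)^s$. ■

### A.2. Proof of Proposition 1

**Proof.** Put $t=J^\beta$ and
$$K(x)=\sum_h\frac{e^{2\pi ih\cdot x}}{\omega(h)},\qquad \Gamma(x)=e^{t(K(x)-K(0))}=\sum_hp(h)e^{2\pi ih\cdot x}.$$
Then $p$ is the compound Poisson distribution on $\mathbb Z^d$ with jump intensities $t/\omega(h)$. It is positive everywhere, and $p(h)\le p(0)$ because $\Gamma>0$.

*Step 1: a weighted bound for $e^{if}$.* We use products of kernels (Aronszajn, 1950), as in the description of Gaussian kernel spaces by Steinwart, Hush, and Scovel (2006). Write $K_1\ll K_2$ if $K_2-K_1$ is positive semidefinite.

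Fix $y\in\mathbb T^d$, and set $g=f-f(y)$ and
$$K_y(x,x')=K(x-x')-K(x-y)-K(x'-y)+K(0).$$
The reproducing property gives $g(x)g(x')\ll\|f\|_H^2K_y(x,x')$. By Schur's product theorem, the same relation holds between the $m$th powers of the two sides. Apply Cauchy–Schwarz to the exponential series and use $\|f\|_H^2/t\le J$. This gives
$$e^{ig(x)}e^{-ig(x')}\ll e^{J}e^{tK_y(x,x')}=e^J\frac{\Gamma(x-x')}{\Gamma(x-y)\Gamma(x'-y)}.$$
Thus $u_y=e^{if}\,\Gamma(\cdot-y)$ satisfies $u_y(x)\overline{u_y(x')}\ll e^J\Gamma(x-x')$. Equivalently, $\sum_h|\hat u_y(h)|^2/p(h)\le e^J$. Since $\int u_y\,dy=p(0)e^{if}$, Jensen's inequality yields
$$\sum_h\frac{|\widehat{e^{if}}(h)|^2}{p(h)}\le\frac{e^J}{p(0)^2}. \tag{12}$$

*Step 2: summability of $p$.* Let $\tau=1/(2r)<1$. We claim that
$$\sum_hp(h)^\tau\le e^{CJ}. \tag{13}$$
Put $q=2r-1$, choose $\theta$ with $q<\theta<\min(\alpha,\beta)-1$, and let $\theta_1=\min(\theta,1)$. Define
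$$V(h)=\prod_j(1+\nu_j|h_j|)^\theta,\qquad \nu_j=\begin{cases}(j/J)^{\beta/\theta_1},&j\le J,\\ j/J,&j>J.\end{cases}$$
We have $(1+x)^\theta-1\lesssim x^{\theta_1}+x^\theta$ for $x\ge0$. Since $\alpha-\theta>1$, condition (1) gives
$$\epsilon_j:=\sum_{h\in\mathbb Z}\frac{(1+\nu_j|h|)^\theta-1}{\omega_j(h)}\lesssim\begin{cases}J^{-\beta},&j\le J,\\ j^{-\beta}(j/J)^\theta,&j>J.\end{cases}$$
Since $\beta-\theta>1$, it follows that $\sum_j\epsilon_j\lesssim J^{1-\beta}$. The product structure and the boundedness of $K(0)$ in $d$ give
$$\sum_h\frac{V(h)-1}{\omega(h)}\le K(0)\big(e^{\sum_j\epsilon_j}-1\big)\lesssim J^{1-\beta}.$$
The weight $V$ is submultiplicative, so the Poisson expansion of $p$ yields
$$\sum_hp(h)V(h)\le\exp\Big(t\sum_h\frac{V(h)-1}{\omega(h)}\Big)\le e^{CJ}.$$

Next, $\sum_{h\in\mathbb Z}(1+\nu_j|h|)^{-\theta/q}$ is at most $C/\nu_j$ for $j\le J$, and at most $1+C(J/j)^{\theta/q}$ for $j>J$. Hence $\sum_hV(h)^{-1/q}\le e^{CJ}$. Claim (13) now follows from Hölder's inequality,
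$$\sum_hp^\tau\le\Big(\sum_hpV\Big)^\tau\Big(\sum_hV^{-1/q}\Big)^{1-\tau}.$$

*Step 3: truncation.* From $1\le p(0)^{1-\tau}\sum_hp(h)^\tau$ we get $p(0)\ge e^{-CJ}$. The right-hand side of (12) is therefore at most $e^{CJ}$.

Let $\Lambda$ consist of $n$ frequencies at which $p$ is largest. This set does not depend on $f$. By (13),
$$\sup_{h\notin\Lambda}p(h)\le e^{CJ}n^{-2r},\qquad \sum_{h\notin\Lambda}p(h)\le e^{CJ}n^{1-2r}.$$
Together with (12), the first bound gives the $L_2$ estimate. The second gives the uniform estimate by Cauchy–Schwarz. ■

## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Transactions of the American Mathematical Society*, *68*, 337–404.

Bourdaud, G., & Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, *97*, 351–360.

Chernov, A., & Lê, T. (2024). Analytic and Gevrey class regularity for parametric elliptic eigenvalue problems and applications. *SIAM Journal on Numerical Analysis*, *62*.

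Dilen, J., Keller, A., Kuo, F. Y., & Nuyens, D. (2026). Fourier neural operators with rank-1 lattice points and hyperbolic cross. arXiv:2606.08871.

Feller, W. (1971). *An introduction to probability theory and its applications, Vol. II* (2nd ed.). Wiley.

Ismagilov, R. S. (1968). On $n$-dimensional diameters of compacts in a Hilbert space. *Functional Analysis and Its Applications*, *2*, 125–132.

Kato, T. (1972). Schrödinger operators with singular potentials. *Israel Journal of Mathematics*, *13*, 135–148.

Keller, A., Kuo, F. Y., Nuyens, D., & Sloan, I. H. (2025). Regularity and tailored regularization of deep neural networks, with application to parametric PDEs in uncertainty quantification. arXiv preprint.

Kovachki, N., Lanthaler, S., & Mishra, S. (2021). On universal approximation and error bounds for Fourier neural operators. *Journal of Machine Learning Research*, *22*(290), 1–76.

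Lanthaler, S., Stuart, A. M., & Trautner, M. (2024). Discretization error of Fourier neural operators. arXiv:2405.02221.

Li, Z., Kovachki, N., Azizzadenesheli, K., Liu, B., Bhattacharya, K., Stuart, A., & Anandkumar, A. (2020). Fourier neural operator for parametric partial differential equations. arXiv:2010.08895.

Liu, P., Liu, Y., Zhou, X., & Zhou, D.-X. (2025). Approximation of functionals on Korobov spaces with Fourier Functional Networks. *Neural Networks*, *182*, 106922.

Novak, E., Sloan, I. H., & Woźniakowski, H. (2004). Tractability of approximation for weighted Korobov spaces on classical and quantum computers. *Foundations of Computational Mathematics*, *4*, 121–156.

Oswald, P. (1992). On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Commentationes Mathematicae Universitatis Carolinae*, *33*, 57–66.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

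Rodino, L. (1993). *Linear partial differential operators in Gevrey spaces*. World Scientific.

Savaré, G. (1996). On the regularity of the positive part of functions. *Nonlinear Analysis*, *27*, 1055–1074.

Steinwart, I., Hush, D., & Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, *52*, 4635–4643.
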